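# The price in coverage of prediction intervals of optimal length

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how much coverage a prediction interval of nominal level $1-\alpha$ must give up in order to reach the optimal length. Suppose that there is no feature vector and that, for every distribution, the excess length has to be $o(e^{-(\ln n)^\gamma})$ almost surely, where $0\le\gamma\le1$. Then the best distribution-free almost sure asymptotic bound on the undercoverage is $(1+\sqrt\gamma)\sqrt{2\alpha(1-\alpha)\ln\ln n/n}$, including the constant. Thus mere consistency of the length costs half as much as any polynomial rate.

For a $d$-dimensional feature vector with a density, we assume the modified Lipschitz condition with a known constant and impose the length requirement at every point. The same law then holds with rate $(\ln\ln n/n)^{1/(d+2)}$ and factor $(1+\sqrt\gamma)^{2/(d+2)}$. If the length only has to be strongly consistent almost everywhere, the worst-case mean undercoverage at a point still contains an iterated logarithm. Its average over the feature vector has optimal order $n^{-1/(d+2)}$, with no logarithm.

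*AMS Classification:* 62G15, 62G20, 62G08.

*Key words and phrases:* prediction interval, conditional coverage probability, excess length, law of the iterated logarithm, individual lower bound, nearest neighbor estimate

## 1 Introduction

Let $\mathcal D_n=\{(X_1,Y_1),\dots,(X_n,Y_n)\}$ consist of i.i.d. copies of $(X,Y)\in\mathbb R^d\times\mathbb R$. Denote by $\mu$ the distribution of $X$, and by $\nu_x$ the conditional distribution of $Y$ given $X=x$. Fix $0<\alpha<1$ and put
$$\beta=1-\alpha,\qquad \sigma^2=\alpha(1-\alpha).$$
By tightness there is a shortest compact interval $I^*(x)$ with $\nu_x(I^*(x))\ge\beta$. Let $\Delta^*(x)$ be its length.

An estimate is an interval $C_n(x)$ that depends measurably on $\mathcal D_n$ and $x$. Its *undercoverage* and its *excess length* are
$$U_n(x)=\big(\beta-\nu_x(C_n(x))\big)^+,\qquad V_n(x)=\big(|C_n(x)|-\Delta^*(x)\big)^+ .$$
We do not penalize overcoverage, which may be unavoidable when $\nu_x$ has atoms. The case $d=0$ means that there is no feature vector.

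Györfi and Walk [14] take the shortest interval whose estimated probability reaches a level slightly below $\beta$. For $d=0$, and for $d\ge1$ under a modified Lipschitz condition, they obtain
$$\mathbb P\{V_n(x)>0\}=O(n^{-2\ln n}),\qquad \mathbb E\,U_n(x)=O\big(n^{-1/(d+2)}\ln n\big).\tag{1}$$
The fast rate for the length is paid for with coverage. We ask for the smallest possible payment in three settings:

- almost surely, when an almost sure rate is prescribed for the excess length;
- in the mean, when a bound is prescribed for the probability of a positive excess length;
- in the mean and averaged over $X$, when only strong consistency of the length is required.

The first setting gives the main result. The optimal constant moves continuously with the rate prescribed for the length, and all of this movement takes place below the polynomial rates.

Nonasymptotic limits of conditional coverage are due to Vovk [18], Lei and Wasserman [16] and Barber et al. [3]. Gao et al. [12] prove distribution-free length bounds relative to an optimal set at a raised level. Ohn [17] finds minimax orders for the coverage error of highest-density sets under smoothness and margin conditions. These results do not concern almost sure constants.

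A shift of the level by an iterated logarithm was used for non-unique quantiles by Feldman and Tucker [11]; see Howard and Ramdas [15] for time-uniform quantile bounds. The necessity of an iterated logarithm in sequential testing goes back to Farrell [10] and was extended by Agrawal, Ram and Ramdas [1]. Duchi and Haque [9] prove it for time-uniform estimation by testing successive digits of a parameter, and we borrow this idea.

Their bounds do not apply directly here, since a consistent interval may exceed the optimal length at every sample size. Indeed, a weaker requirement on the length allows a strictly smaller constant. Our almost sure lower bounds are individual in the sense of Antos, Györfi and Kohler [2]: the unfavorable distribution does not change with $n$.

Throughout,
$$\rho(n,\ell)=\Big(\frac{(d+1)(d+2)\,\sigma^2(4L)^d\,\ell}{n}\Big)^{1/(d+2)},\qquad \rho_n=\rho(n,\ln\ln n),\qquad \kappa=(1+\sqrt\gamma)^{2/(d+2)}.$$
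Here $0\le\gamma\le1$, and $L>0$ is the constant of Definition 1 below. For $d=0$ this gives $\rho_n=\sqrt{2\sigma^2\ln\ln n/n}$ and $\kappa=1+\sqrt\gamma$.

## 2 Estimating the confidence interval

In this section $d=0$, and $x$ is omitted.

The estimate rests on the following observation. The shortest length is a monotone function of the level, and near $\beta$ its empirical version is essentially a horizontal shift of it. If the function is almost flat near $\beta$, we can afford to raise the level. If it has a dominant jump at $\beta$, the position of the empirical jump reveals the shift. A monotone function can avoid both cases at only few scales, and over few scales the shift is smaller than its law of the iterated logarithm bound.

The estimate is recomputed only at the times $N_j=\lceil e^{j/\ln j}\rceil$. For $N_j\le n<N_{j+1}$, define $m$ by $2^m\le j<2^{m+1}$. The first $N'_m=\lfloor N_{2^m}^{1/2}\rfloor$ observations form the *pilot sample*, and the next $N=N_j-N'_m$ form the *main sample*. For the finitely many $n$ for which the construction is not meaningful, put $C_n=\mathbb R$.

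Let $\tilde\nu$ be the empirical distribution of the pilot sample, and $\hat\nu_i$ that of the first $i$ elements of the main sample. Put $\ell=\ln j$, $t=t_j=\kappa\rho(N_j,\ell)$ and
$$k=N,\qquad b=0,\qquad s=\sqrt{2\sigma^2\ell/N}.\tag{2}$$
The quantity $b$ will be a bias bound in Section 3. Furthermore, put
$$\varepsilon=\varepsilon_j=\frac t{\ln m},\qquad u=b+s+\varepsilon,\qquad v=b+\sqrt\gamma\,s+\varepsilon,\qquad \omega_m=\frac1m\exp\big(-2^{\gamma(m+1)}\big).$$

The lower $i/m$-quantiles of $\tilde\nu$, $1\le i<m$, and the open intervals into which they cut $\mathbb R$ are called *cells*. The *core* $A(I)$ of a compact interval $I$ is the union of the cells contained in $I$. There are at most $4m^2$ cores. With $k'=\lceil k/\sqrt m\rceil$, estimate the probability of $I$ by
$$\nu^*(I)=\hat\nu_k(A(I))+\hat\nu_{k'}(I\setminus A(I)).$$
For each core $A$ introduce the nondecreasing function
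$$Q_A^*(y)=\min\big\{m,\ \inf\{|I|:\ A(I)=A,\ \nu^*(I)\ge\beta+y\}\big\},$$
and choose a threshold $z_A$ as follows.

*Case 1.* If $Q^*_A(3t)-Q^*_A(-3t)\le\omega_m$, put $z_A=3t$.

*Case 2.* Otherwise put
$$a_A=\sup\Big\{y:\ Q_A^*(y)\le\tfrac12\big(Q_A^*(-3t)+Q_A^*(3t)\big)\Big\},\qquad z_A=\max\big\{-u,\min\{a_A-2\varepsilon,-v\}\big\}-\varepsilon .$$

For $\gamma=1$ we use instead $z_A=-u-\varepsilon$ for all $A$.

A compact interval $I$ is *accepted* if $\nu^*(I)\ge\beta+z_{A(I)}$. Let $C_n$ be a shortest accepted interval, or $\mathbb R$ if none is accepted. Only finitely many intervals have to be compared, because shrinking $I$ until its endpoints are cut points or observations changes neither $A(I)$ nor $\nu^*(I)$.

**Theorem 1.** *Let $d=0$ and $0\le\gamma\le1$.*

*(i) For every distribution of $Y$, the above estimate satisfies*
$$V_n=o\big(e^{-(\ln n)^\gamma}\big)\quad\text{a.s.}\tag{3}$$
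*and*
$$\limsup_{n\to\infty}\frac{U_n}{\sqrt{2\alpha(1-\alpha)\ln\ln n/n}}\le1+\sqrt\gamma\quad\text{a.s.}$$
*For $\gamma=1$, almost surely $V_n=0$ for all large $n$.*

*(ii) Let an arbitrary estimate satisfy (3) for every continuous distribution with bounded support. Then for each $c<1+\sqrt\gamma$ there is such a distribution for which*
$$\limsup_{n\to\infty}\frac{U_n}{\sqrt{2\alpha(1-\alpha)\ln\ln n/n}}\ge c\quad\text{a.s.}$$

All proofs are given in Section 5.

For $\gamma=0$, condition (3) is strong consistency of the excess length, and the optimal constant is $1$. A rate $V_n=O(n^{-a})$, with $a>0$ however small, implies (3) for every $\gamma<1$ and therefore forces the constant $2$. At that price the excess length can be removed altogether.

## 3 Prediction intervals

Now let $d\ge1$. Write $S_{x,r}$ for the closed ball with center $x$ and radius $r$, and $F(\cdot\mid x)$ for the distribution function of $\nu_x$. We use the smoothness condition of [14], which originates in [5].

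**Definition 1.** *The class $\mathcal P_d$ consists of the distributions of $(X,Y)$ for which $\mu$ has a density and, for all $y,x,z$,*
$$|F(y\mid x)-F(y\mid z)|\le L\,\mu(S_{x,\|x-z\|})^{1/d}.\tag{4}$$
*The class $\mathcal P_0$ consists of all distributions of $Y$.*

For a sample of size $N$, let $(X_{(i)},Y_{(i)})$ be the observation whose feature vector is the $i$-th nearest to $x$. The weighted nearest neighbor estimate of $\nu_x$ is
$$\hat\nu_k=\sum_{i=1}^kw_i\,\delta_{Y_{(i)}},\qquad w_i\propto1-\Big(\frac{i-1}k\Big)^{1/d},\qquad\sum_{i=1}^kw_i=1 .$$
These weights correspond to the triangular kernel of optimal recovery; see Donoho [8]. Put $W_k=\sum_iw_i^2$ and replace (2) by
$$k=\Big\lceil N\Big(\frac t{4L}\Big)^d\Big\rceil,\qquad b=2L\sum_{i=1}^kw_i\Big(\frac{i+k\sqrt t}N\Big)^{1/d},\qquad s=\sqrt{2\sigma^2W_k\ell}.\tag{5}$$
Let $\tilde\nu$ be the unweighted nearest neighbor estimate from the pilot sample with $\lceil\sqrt{N'_m}\rceil$ neighbors. With these changes, define $C_n(x)$ as in Section 2. This estimate uses $L$ but not $\mu$.

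**Theorem 2.** *Let $d\ge1$ and $0\le\gamma\le1$.*

*(i) For every distribution in $\mathcal P_d$ and every $x$, almost surely*
$$V_n(x)=o\big(e^{-(\ln n)^\gamma}\big)\qquad\text{and}\qquad\limsup_{n\to\infty}\frac{U_n(x)}{\rho_n}\le(1+\sqrt\gamma)^{2/(d+2)}.$$
*For $\gamma=1$, almost surely $V_n(x)=0$ for all large $n$.*

*(ii) Let an arbitrary estimate satisfy $V_n(0)=o(e^{-(\ln n)^\gamma})$ a.s. for every distribution in $\mathcal P_d$. Then for each $c<(1+\sqrt\gamma)^{2/(d+2)}$ there is a distribution in $\mathcal P_d$, with $X$ uniform on the unit ball, for which*
$$\limsup_{n\to\infty}U_n(0)/\rho_n\ge c\quad\text{a.s.}$$

The same tools give the exact trade-off between the two bounds in (1).

**Theorem 3.** *Let $d\ge0$, $\ell_n\to\infty$ and $\ell_n=o(n)$. Among the estimates satisfying*
$$\mathbb P\{V_n(x)>0\}\le e^{-\ell_n}\quad\text{for all distributions in }\mathcal P_d\text{ and all }x,$$
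*the smallest possible value of $\sup_{\mathcal P_d}\sup_x\mathbb E\,U_n(x)$ is $(1+o(1))\rho(n,\ell_n)$.*

Take $\ell_n=2(\ln n)^2$. For $d=0$, the order $\ln n/\sqrt n$ in (1) is then optimal for the stated tail. For $d\ge1$ and known $L$, the factor $\ln n$ can be reduced to $(\ln n)^{2/(d+2)}$, and no further.

Theorems 1 and 2 have no analogue for confidence sets in classification with finitely many labels. There the candidate sets are finite in number, so $U_n(x)\to0$ already forces $U_n(x)=0$ eventually.

## 4 Averaging over the feature vector

Let $d\ge1$. Call an estimate *length consistent* if, for every distribution in $\mathcal P_d$, $V_n(x)\to0$ a.s. for $\mu$-almost all $x$. This is property (13) of [14].

One such estimate is obtained from Theorem 3 with $\ell_n=2\ln\ln n$, recomputed only at powers of two. It satisfies $\mathbb E\,U_n(x)=O(\rho_n)$ uniformly. We show that this order is needed at individual points. After averaging over $X$ it can be improved, by pooling information from different points.

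Let $I_1,I_2,\dots$ enumerate the compact intervals with rational endpoints. For $2^{j+1}\le n<2^{j+2}$ put
$$N=2^j,\qquad h=h_j=N^{-1/(d+2)},\qquad k=\lceil h^{-2}\rceil,\qquad m=\lfloor\sqrt j\rfloor .$$
Let $\bar\nu_x$ be the unweighted $k$-nearest neighbor estimate of $\nu_x$ from the first $N$ observations. For $i\le m$, let $l_i(x)$ be the integer $\lceil(\beta-\bar\nu_x(I_i))/h\rceil$, truncated to $[0,j]$. The level sets $B$ of the vector $(l_1,\dots,l_m)$ partition $\mathbb R^d$. From the next $N$ observations compute
$$\hat J_{i,l}=\sum_{B:\ l_i=l\text{ on }B}\Big(\frac1N\sum_{r=N+1}^{2N}\mathbb I_{X_r\in B}\,(\beta-\mathbb I_{Y_r\in I_i})\Big)^+ .$$

Accept $I_i$ at $x$ if $l_i(x)=0$, or if $l=l_i(x)$ satisfies $1\le l<j$ and $\hat J_{i,l}\le2h/(il)^2$. Let $C_n(x)$ be the shortest accepted interval, with ties broken by the index, or $\mathbb R$ if there is none. This estimate does not use $L$.

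**Theorem 4.** *Let $d\ge1$.*

*(i) Every length consistent estimate satisfies, for Lebesgue almost all $x\in S_{0,1/4}$,*
$$\limsup_{n\to\infty}\ \sup_{\mathcal P_d}\ \mathbb E\,U_n(x)/\rho_n\ge2^{-d/(d+2)}.$$

*(ii) The estimate of this section is length consistent, and*
$$\sup_{\mathcal P_d}\ \mathbb E\int U_n(x)\,\mu(dx)=O\big(n^{-1/(d+2)}\big).$$

*(iii) Every length consistent estimate satisfies*
$$\liminf_{n\to\infty}\ n^{1/(d+2)}\sup_{\mathcal P_d}\ \mathbb E\int U_n(x)\,\mu(dx)>0 .$$

We do not know the optimal almost sure rate of $U_n(x)$ when both the length and the coverage requirements are imposed only for almost all $x$.

## 5 Proofs

We use the following known facts.

- *Lévy's conditional Borel–Cantelli lemma.* Let $A_j\in\mathcal F_j$ for a filtration $(\mathcal F_j)$. Almost surely, infinitely many $A_j$ occur if and only if $\sum_j\mathbb P\{A_j\mid\mathcal F_{j-1}\}=\infty$.
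- *Kakutani's theorem.* Two product measures with equivalent factors are equivalent if the squared Hellinger distances of the factors are summable.
- If $\mu$ has a density, then $\mu(S_{x,\|x-X\|})$ is uniform on $[0,1]$. Hence the variables $M_i=\mu(S_{x,\|x-X_{(i)}\|})$ are uniform order statistics [4, Section 1.2].
- There is a constant $c_d$ such that $\mu\{x:\mu(S_{x,\|x-z\|})\le a\}\le c_da$ for all $\mu$, $z$ and $a>0$ [13, Lemma 6.2].

By (4), every interval $I$ satisfies $|\nu_x(I)-\nu_z(I)|\le2L\mu(S_{x,\|x-z\|})^{1/d}$. For $d=0$ we set $w_i=1/k$, and all bias terms vanish.

**Lemma 1.** *Let $Z_1,\dots,Z_k$ be independent real random variables, let $w_i\ge0$ and $W=\sum w_i^2$. Let $B$ be an interval with $\mathbb P\{Z_i\in B\}\le p\le1$ for all $i$. Put*
$$T=\sup_{I\subset B}\Big|\sum_iw_i\big(\mathbb I_{Z_i\in I}-\mathbb P\{Z_i\in I\}\big)\Big|,$$
*where $I$ runs over intervals. Then $\mathbb E\,e^{T/(4\sqrt W)}\le4e$, and*
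$$\mathbb P\{T\ge y\}\le4e^{-y^2/(64pW)}\qquad\text{if }\ 0\le y\max_iw_i\le8pW .$$

*Proof.* The variable $T$ is at most twice the supremum over the sets $B\cap(-\infty,y]$. Symmetrize with independent random signs $\epsilon_i$. Given the $Z_i$, the symmetrized supremum is bounded by a maximum of partial sums, so Lévy's maximal inequality applies. For $a\ge0$ with $4a\max_iw_i\le1$ we get
$$\mathbb E\,e^{aT}\le2\,\mathbb E\,e^{4a|\sum\epsilon_iw_i\mathbb I_{Z_i\in B}|}\le4\prod_i\big(1+p(\cosh(4aw_i)-1)\big)\le4e^{16a^2pW}.$$
Take $a=1/(4\sqrt W)$ for the first claim and $a=y/(32pW)$ for the second. $\square$

**Lemma 2.** *Let $N\to\infty$, $\ell\to\infty$, $\ell=o(N)$ and $t\sim\kappa\rho(N,\ell)$. Define $k,b,s$ by (2) or (5). The following hold for large $N$, uniformly over $\mathcal P_d$ and $x$.*

*(a) We have $kt^2\asymp\ell$, $\max_iw_i\asymp W_k\asymp1/k$, $s\asymp t$ and $2b+(1+\sqrt\gamma)s\sim t$.*

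*(b) Let $G$ be the event that $M_i\le(i+k\sqrt t)/N$ for all $i\le k$; for $d=0$ let $G$ be the sure event. Then $\mathbb P(G^c)\le e^{-3\ell}$ and $\mathbb P(G^c)=o(t)$. On $G$, every interval $I$ satisfies*
$$\sum_iw_i|\nu_{X_{(i)}}(I)-\nu_x(I)|\le b,\qquad\max_{i\le k}|\nu_{X_{(i)}}(I)-\nu_x(I)|\le2t .$$

*(c) Let $\zeta_i$ be independent Bernoulli variables with means within $\eta$ of $\beta$, and let $0\le y=O(t)$. For either sign,*
$$\mathbb P\Big\{\pm\sum_iw_i(\zeta_i-\mathbb E\zeta_i)\ge y\Big\}\le\exp\Big(-\frac{\ell\,(y/s)^2}{1+O(\eta+t)}\Big).$$

*Proof.* The choice of $k$ and Riemann sums give
$$kt^2\sim\kappa^{d+2}(d+1)(d+2)\sigma^2\ell,\qquad W_k\sim\frac{2(d+1)}{(d+2)k},\qquad b=\Big(\frac d{2(d+2)}+o(1)\Big)t .$$
Hence $s\sim2t/\big((d+2)(1+\sqrt\gamma)\big)$, and (a) follows.

The Chernoff bound for a binomial lower tail gives $\mathbb P(G^c)\le ke^{-kt/4}$. Since $k\le(kt)^2$, this is at most $e^{-kt/5}$. Moreover $kt/\ell\to\infty$ and $kt\ge1/t$. This proves the probability bounds in (b), and the rest of (b) follows from (4).

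Part (c) is Bernstein's inequality, with variance at most $(\sigma^2+\eta)W_k$ and $\max_iw_i=O(W_k)$. $\square$

**Proof of Theorems 1(i) and 2(i).** Fix the distribution and $x$, write $\nu=\nu_x$, and let $m$ be large. We have $N\sim n$, $\ell\sim\ln\ln n$, $\ell=m\ln2+O(1)$ and $t\sim\kappa\rho_n$. Also, $t$ tends to zero faster than any power of $1/m$. By Lemma 2(a),
$$4\varepsilon\le u,\qquad u+\varepsilon\le2t,\qquad u+v+2\varepsilon\sim t .\tag{6}$$

*Step 1: the cells.* Lemma 1 and (4) give $\mathbb E\sup_I|\tilde\nu(I)-\nu(I)|=O(m^{-3})$. Thus, almost surely for large $m$, the supremum is at most $1/m$, and every open cell has $\nu$-measure at most $2/m$. Condition on a pilot sample with this property. It is independent of the main samples belonging to $2^m\le j<2^{m+1}$.

The set $I\setminus A(I)$ consists of at most two intervals, each inside an open cell. Therefore $0\le\nu(I)-\nu(A(I))\le4/m$. Call a core $A$ *relevant* if $|\nu(A)-\beta|\le5/m$.

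*Step 2: rare indices.* Define $Q_A$ like $Q_A^*$, with $\nu$ in place of $\nu^*$. For $y\ge0$ put $D_A(y)=Q_A(y)-Q_A(-y)$. This function is nondecreasing and bounded by $m$. Call $j\in[2^m,2^{m+1})$ *rare for $A$* if
$$D_A(5t_j)>\omega_m\qquad\text{and}\qquad D_A(\varepsilon_j)\le\tfrac12D_A(5t_j).$$
Since $\ln(t_j/t_{j+1})\asymp1/m$, we have $5t_{j'}\le\varepsilon_j$ whenever $j'\ge j+m^2$. So within a residue class modulo $m^2$, the value $D_A(5t_j)$ is at least halved from one rare index to the next. The number of rare indices for $A$ is therefore at most
$$m^2\big(1+\log_2(m/\omega_m)\big)=O(m^32^{\gamma m}).\tag{7}$$
Rareness does not depend on the main sample.

*Step 3: probability bounds.* Put $Z_A=\hat\nu_k(A)-\nu(A)$. We claim that almost surely, for all large $j$,
$$|\nu^*(I)-\nu(I)-Z_{A(I)}|\le\varepsilon\ \text{ for all }I,\qquad|Z_A|\le\frac1{2m}\ \text{ for all }A,\tag{8}$$
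and that for all relevant $A$,
$$|Z_A|\le u,\qquad\text{and}\qquad|Z_A|\le v\ \text{ if $j$ is rare for }A.\tag{9}$$
Since $\mathbb P(G^c)\le j^{-3}$, we may condition on the feature vectors of the main sample and assume that $G$ holds.

On $G$ we have $M_{k'}\le2k'/N$. Hence the bias of $\hat\nu_{k'}$ on intervals is $O(tm^{-1/(2d)})=o(\varepsilon)$; for $d=0$ it is zero. Apply Lemma 1 to $\hat\nu_{k'}$ on each open cell, with $p=3/m$, $W=O(t^2/\sqrt m)$ and $y=\varepsilon/4$. The first assertion of (8) then fails with probability at most $4m\exp(-c\,m^{3/2}/\ln^2m)$ for some $c>0$. Even after multiplication by $2^m$ this is summable in $m$. The second assertion follows in the same way from Hoeffding's inequality, because $b=O(t)$ and $W_k=O(t^2)$.

For relevant $A$ and $\gamma'\in\{\gamma,1\}$, Lemma 2(c) shows that $|Z_A|>b+\sqrt{\gamma'}s+\varepsilon$ has probability at most
$$2\exp\Big(-\frac{\ell\,(\gamma'+\varepsilon^2/s^2)}{1+O(1/m)}\Big)\le2^{-\gamma'm}m^{-8}.$$
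Here we used $\ell\varepsilon^2/s^2\asymp m/\ln^2m$. There are at most $4m^2$ cores and $2^m$ indices, and (7) bounds the number of rare indices. So the union bounds are summable in $m$, and (9) follows.

*Step 4: the accepted intervals.* Assume (8) and (9). All thresholds lie in $[-3t,3t]$. If $A(I)$ is not relevant, then $|\nu(I)-\beta|>1/m$, so by (8) the interval $I$ is accepted exactly when $\nu(I)\ge\beta$.

Now fix a relevant core and drop the index $A$. By (8),
$$Q(y-\varepsilon)\le Q^*(y+Z)\le Q(y+\varepsilon)\quad\text{for all }y.\tag{10}$$
Together with (6) and (9), this gives
$$Q(-5t)\le Q^*(-3t)\le Q(-t)\le Q(t)\le Q^*(3t)\le Q(5t).\tag{11}$$

In Case 1, every accepted interval with this core has $\nu(I)\ge\beta+3t-u-\varepsilon\ge\beta$. If $I^*$ has this core, then
$$Q^*(3t)\le Q^*(-3t)+\omega_m\le Q(0)+\omega_m\le\Delta^*+\omega_m<m,$$
and consequently $|C_n|\le\Delta^*+\omega_m$.

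In Case 2 we show that
$$0\le Z-(z+\varepsilon)\le u+v.\tag{12}$$
If $j$ is rare, this follows from $|Z|\le v$ and $-u\le z+\varepsilon\le-v$.

Suppose that $j$ is not rare. By (11) we have $D(5t)>\omega_m$, and hence $D(\varepsilon)>D(5t)/2$. By (11) again, $[Q(-\varepsilon),Q(\varepsilon)]$ is a subinterval of $[Q^*(-3t),Q^*(3t)]$ with more than half of its length. The midpoint of the larger interval therefore lies strictly between $Q(-\varepsilon)$ and $Q(\varepsilon)$. By (10), it lies strictly between $Q^*(Z-2\varepsilon)$ and $Q^*(Z+2\varepsilon)$. Thus $|a-Z|\le2\varepsilon$.

Now both $-u$ and $a-2\varepsilon$ are at most $Z$, which gives the left inequality of (12). The right one follows from
$$Z-(z+\varepsilon)\le\max\{4\varepsilon,Z+v\}\le u+v.$$

By (8) and (12), every interval with this core and with $\nu(I)\ge\beta$ is accepted. Conversely, every accepted one has $\nu(I)\ge\beta-(u+v+2\varepsilon)$.

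Altogether, $U_n\le u+v+2\varepsilon\sim\kappa\rho_n$ and $V_n\le\omega_m$. Since $\ln n\le2^{m+1}$, we have $\omega_m=o(e^{-(\ln n)^\gamma})$. For $\gamma=1$ we have $u=v$ and $z=-u-\varepsilon$, so (12) holds for every relevant core. Then $I^*$ is accepted, and $V_n=0$. $\square$

**A family of distributions.** All lower bounds use the following construction. Let $0<\lambda\le\sigma^2/4$, and let also $\lambda\le L/3$ if $d\ge1$. Let $\pi$ be a probability measure on $[-\lambda,\lambda]$ with full support, and put
$$q(y)=1+\pi([-\lambda,y)),\qquad-\lambda\le y\le\lambda .$$
This function is strictly increasing. Define three continuous distributions.

- $H_2$ is the image under $q$ of the uniform distribution on $[-\lambda,\lambda]$. It lives on $[1,2]$, and the atoms of $\pi$ are gaps in its support.
- $H_1$ is the distribution on $[0,1]$ with $H_1([0,a])=\sup_yH_2([y,y+a])$.
- $H_3$ is uniform on $\{y:6\le|y|\le6+3/\beta\}$.

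For a function $g$ with $|g|\le\lambda$, let $P_g$ be the distribution with $X$ uniform on the unit ball and
$$\nu_x=(\beta-\lambda+g(x))H_1+2\lambda H_2+(\alpha-\lambda-g(x))H_3 .$$
For $d=0$, $g$ is a number and we read $\|x\|=0$. Write $\|g\|_2$ for the $L_2(\mu)$ norm.

For $d\ge1$, call $g$ *admissible* if it is $2L$-Lipschitz and constant outside $S_{0,1/3}$. Then $P_g\in\mathcal P_d$. Indeed, the symmetry of $H_3$ gives
$$|F(y\mid x)-F(y\mid z)|\le|g(x)-g(z)|/2\le Lr,\qquad r=\min\{\|x-z\|,1/3\}.$$
If $x$ or $z$ lies in $S_{0,1/3}$, then $S_{x,\|x-z\|}\cap S_{0,1}$ contains a ball of radius $r$. Otherwise $g(x)=g(z)$. So (4) holds.

For $1\le l\le3$, no interval of length $l$ has more $\nu_x$-mass than $[0,l]$. To see this, note that the weight of $H_1$ is at least $\beta/2\ge2\lambda$. An interval of length $l$ that meets the support of $H_3$ has mass at most $\beta/2$. Among the others, moving $[0,l]$ to the left gains nothing. Moving it to the right by $a$ loses at least $2\lambda H_1([0,a])$ and gains at most that much.

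Put $\tau(l)=\sup\{y:q(y)\le l\}$, with $\sup\emptyset=-\lambda$. Then $\nu_x([0,l])=\beta+g(x)+\tau(l)$ for $1\le l\le3$. With
$$\theta=-g(x),\qquad\tau_n(x)=\tau(|C_n(x)|),$$
we get $\Delta^*(x)\le q(\theta)$, and every estimate satisfies
$$U_n(x)\ge\theta-\tau_n(x),\tag{13}$$
$$\tau_n(x)>y\ge\theta\quad\Longrightarrow\quad V_n(x)\ge\pi\{y\}.\tag{14}$$

We also note that for $0<r\le a$ the cone $\psi(z)=(r-a\|z\|)^+$ has
$$\|\psi\|_2^2=\frac{2r^{d+2}}{(d+1)(d+2)a^d}.$$
In particular,
$$\frac{n\|\psi\|_2^2}{2\sigma^2}=c^{d+2}\ell\qquad\text{if }a=4L\text{ and }r=c\rho(n,\ell).\tag{15}$$

**Lemma 3.** *Given $0<\eta<1$, one can choose $\lambda$ so small that the following holds for every $\pi$. If $|g|,|g'|\le\lambda$ and the event $A$ depends on at most $n$ observations, then*
$$P_g(A)\ge P_{g'}(A)^{1+1/\eta}\exp\Big(-(1+2\eta)\frac{n\|g-g'\|_2^2}{2\sigma^2}\Big).$$
*Moreover, $P_g$ and $P_{g'}$ are equivalent, their squared Hellinger distance is $O(\|g-g'\|_2^2)$, and $|P_g(A)-P_{g'}(A)|=O(\sqrt n\,\|g-g'\|_2)$.*

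*Proof.* The three components are mutually singular. For one observation we therefore have $dP_{g'}/dP_g=1+w$, where $|w|=O(\lambda)$ and, under $P_g$,
$$\mathbb Ew=0,\qquad\mathbb Ew^2\le\Big(\frac1{\beta-2\lambda}+\frac1{\alpha-2\lambda}\Big)\|g-g'\|_2^2=\frac{1+O(\lambda)}{\sigma^2}\|g-g'\|_2^2 .$$
This gives the last assertions. For small $\lambda$, Taylor's formula yields
$$\mathbb E(1+w)^{1+\eta}\le\exp\big(\eta(1+2\eta)\|g-g'\|_2^2/(2\sigma^2)\big).$$
Let $\Lambda$ be the likelihood ratio of the sample. Hölder's inequality gives $P_{g'}(A)^{1+\eta}\le P_g(A)^\eta\,\mathbb E\Lambda^{1+\eta}$, which proves the first assertion. $\square$

Put $n_j=(j!)^2$, so that $\ln\ln n_j\sim\ln j$. The next lemma is a version of Farrell's bound [10].

**Lemma 4.** *Let $\eta$ and $\lambda$ be as in Lemma 3. For large $j$, assume that $|g|\le\lambda$, $|g-\phi_j|\le\lambda$ and*
$$(1+2\eta)\,n_j\|\phi_j\|_2^2/(2\sigma^2)\le\ln j .$$
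*If $P_g$-almost surely only finitely many of the events $A_j\in\sigma(\mathcal D_{n_j})$ occur, then $\liminf_jP_{g-\phi_j}(A_j)=0$.*

*Proof.* Suppose that $P_{g-\phi_j}(A_j)\ge4\epsilon>0$ for all large $j$. Put
$$B_j=\{P_{g-\phi_j}(A_j\mid\mathcal D_{n_{j-1}})\ge\epsilon\}.$$
Then $P_{g-\phi_j}(B_j)\ge3\epsilon$. Since $n_{j-1}\|\phi_j\|_2^2\to0$, we get $P_g(B_j)\ge2\epsilon$ for large $j$.

Apply Lemma 3 to the observations with indices in $(n_{j-1},n_j]$. On $B_j$ it gives $P_g(A_j\mid\mathcal D_{n_{j-1}})\ge\epsilon^{1+1/\eta}/j$. By Lévy's lemma, $S=\sum_j\mathbb I_{B_j}/j$ is finite $P_g$-almost surely. Choose $M$ with $P_g\{S\le M\}\ge1-\epsilon$. Then
$$M\ge\mathbb E\{S\,\mathbb I_{S\le M}\}\ge\sum_{j\text{ large}}\epsilon/j=\infty,$$
a contradiction. $\square$

**Proof of Theorems 1(ii) and 2(ii).** Let $0<c<\kappa$. Choose $\gamma'$ with $a:=1+\sqrt{\gamma'}>c^{(d+2)/2}$, where $0<\gamma'<\gamma$ if $\gamma>0$ and $\gamma'=0$ if $\gamma=0$. Choose $\eta$ with $(1+2\eta)c^{d+2}\le a^2$, and then $\lambda$ by Lemma 3. Put
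$$r_j=c\rho(n_j,\ln j),\qquad\psi_j(z)=(r_j-4L\|z\|)^+,\qquad\phi_j=\psi_j-\psi_{j+1}.$$
Then $r_j\sim c\rho_{n_j}$ and $r_{j+1}/r_j\to0$. Fix a large $J$, and for $\xi=(\xi_j)_{j\ge J}$ with $\xi_j\in[0,1]$ define
$$g_\xi=\frac{\psi_J-r_J}2-\sum_{j\ge J}\xi_j\phi_j .$$
On the annulus $r_{j+1}<4L\|z\|<r_j$, the radial derivative of $g_\xi$ is $-2L+4L\xi_j$. Hence, for large $J$, every $g_\xi$ is bounded by $\lambda$ and admissible.

We work at $x=0$, where $\theta=\theta(\xi)=\sum_j\xi_j(r_j-r_{j+1})$. Let $\xi^j$ be obtained from $\xi$ by setting all coordinates after the $j$-th to zero, and put $\theta_j=\theta(\xi^j)$. Then $\theta_j\le\theta\le\theta_j+r_{j+1}$, and by (15),
$$(1+2\eta)\frac{n_j\|\phi_j\|_2^2}{2\sigma^2}\le a^2\ln j,\qquad n_j\|g_\xi-g_{\xi^j}\|_2^2=O\Big(\frac{\ln j}{j^2}\Big).\tag{16}$$

*The case $\gamma>0$.* Let the $\xi_j$ be independent Bernoulli variables with means $p_j=j^{\gamma'-1}/2$. Write $\Pi(\xi^{j-1})$ for the prior probability of the initial segment $\xi^{j-1}$. For every $j\ge J$ and every binary initial segment, put mass $\Pi(\xi^{j-1})/j^2$ at the point
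$$y_j=\theta_{j-1}+r_{j+1}.$$
The total mass is less than one. Spread the remaining mass uniformly over $[-\lambda,\lambda]$. This defines $\pi$, which does not depend on the realized $\xi$.

The variable $-\ln\Pi(\xi^{j-1})$ is nondecreasing in $j$, and its expectation is $O(j^{\gamma'}\ln j)$. Markov's inequality along powers of two shows that it is $o(j^\gamma)$ almost surely. Hence, almost surely for large $j$,
$$\pi\{y_j\}\ge e^{-j^\gamma}\ge e^{-(\ln n_j)^\gamma}.\tag{17}$$

Let $\chi_j$ be the indicator of $\{\tau_{n_j}(0)>y_j\}$. We claim that $\chi_j\ne\xi_j$ infinitely often, almost surely.

Consider an auxiliary model in which, given $\xi$, the observations are independent and those with indices in $(n_{j-1},n_j]$ have distribution $P_{g_{\xi^j}}$. The first $n_{J-1}$ observations have distribution $P_{g_{\xi^{J-1}}}$. By (16) and Kakutani's theorem, this model is equivalent to i.i.d. sampling from $P_{g_\xi}$, for every $\xi$. It therefore suffices to prove the claim in the auxiliary model.

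Condition on $\mathcal F_{j-1}=\sigma(\xi^{j-1},\mathcal D_{n_{j-1}})$. Then $\xi_j$ still has mean $p_j$, and $\chi_j$ is a function of the $j$-th block of observations. Let $P^{(y)}$ be the distribution of this block when $\xi_j=y\in[0,1]$. Under $P^{(1/a)}$, one of the two values of $\chi_j$ has probability at least $1/2$. With $c_0=2^{-1-1/\eta}$, Lemma 3 and (16) give
$$P^{(0)}\{\chi_j=1\}\ge c_0j^{-1}\qquad\text{or}\qquad P^{(1)}\{\chi_j=0\}\ge c_0j^{-(a-1)^2}=c_0j^{-\gamma'}.$$
In both cases $\mathbb P\{\chi_j\ne\xi_j\mid\mathcal F_{j-1}\}\ge c_0/(2j)$. The claim follows from Lévy's lemma.

Return to i.i.d. sampling. If $\xi_j=0$ and $\chi_j=1$, then $\theta\le y_j<\tau_{n_j}(0)$. By (14) and (17), this implies $V_{n_j}(0)\ge e^{-(\ln n_j)^\gamma}$ for large $j$. By assumption it happens only finitely often. Thus $\xi_j=1$ and $\chi_j=0$ infinitely often, and for these $j$ inequality (13) gives
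$$U_{n_j}(0)\ge r_j-2r_{j+1}\sim c\rho_{n_j}.$$
By Fubini's theorem, $P_{g_\xi}$ has the required property for almost every $\xi$.

*The case $\gamma=0$.* Here $a=1$. Let $\pi$ have full support and an atom at $\theta(\xi)$ for every binary $\xi$ with finitely many ones. A countable set of parameters that must be recognized exactly plays a similar role in Cover [6].

For each such $\xi$, consistency and (14) imply that $P_{g_\xi}$-almost surely $\tau_{n_j}(0)>\theta(\xi)$ only finitely often. By Lemma 4 we can therefore choose $j_1<j_2<\cdots$ recursively, with $j_i\ge\max\{J,2^i\}$, so that the sequence $\xi$ with ones exactly at these positions satisfies
$$P_{g_{\xi^{j_i}}}\{\tau_{n_{j_i}}(0)>\theta_{j_i-1}\}\le2^{-i}.$$
By (16) and Lemma 3, passing to $P_{g_\xi}$ adds at most $O(\sqrt{\ln j_i}/j_i)$ to this probability, which is summable. By the Borel–Cantelli lemma and (13), $P_{g_\xi}$-almost surely for large $i$,
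$$U_{n_{j_i}}(0)\ge r_{j_i}-r_{j_i+1}\sim c\rho_{n_{j_i}}.\qquad\square$$

**Proof of Theorem 3.** Write $\ell=\ell_n$, and use Lemma 2 with $N=n$, $\gamma=0$ and $t=\rho(n,\ell)$. Put $\eta=\sqrt t+\ell^{-1/2}$. For large $n$, let $C_n(x)$ be a shortest compact interval with
$$\hat\nu_k(I)\ge\beta-b-(1+\eta)s .$$

Given the feature vectors, on $G$, the indicators of $\{Y_{(i)}\in I^*(x)\}$ stochastically dominate independent Bernoulli variables with means $\min\{\beta,\nu_{X_{(i)}}(I^*(x))\}$. These means are within $2t$ of $\beta$, and their weighted average is at least $\beta-b$. By Lemma 2,
$$\mathbb P\{V_n(x)>0\}\le e^{-\ell(1+\eta)}+e^{-3\ell}\le e^{-\ell}.$$
Lemma 1 with $B=\mathbb R$ gives
$$\mathbb E\,U_n(x)\le2b+(1+\eta)s+O(\sqrt{W_k})+\mathbb P(G^c)=(1+o(1))t .$$

For the lower bound, fix $0<c<1$. Choose a new $\eta>0$ with $(1+2\eta)c^{d+2}<1$, choose $\lambda$ by Lemma 3, and let $\pi\{0\}>0$. Put
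$$r=c\rho(n,\ell),\qquad\psi=(r-4L\|z\|)^+,\qquad g=(\psi-r)/2,\qquad g'=g-\psi .$$
For large $n$, both $P_g$ and $P_{g'}$ belong to $\mathcal P_d$. At $x=0$ they have $\theta=0$ and $\theta=r$, respectively. By (14), $P_g\{\tau_n(0)>0\}\le e^{-\ell}$. Lemma 3 and (15) then give $P_{g'}\{\tau_n(0)>0\}\to0$. By (13), $\mathbb E\,U_n(0)\ge(1-o(1))r$ under $P_{g'}$. Let $c\uparrow1$. $\square$

**Proof of Theorem 4.**

*Proof of (i).* Choose $c,\eta,\lambda,\pi$ as in the preceding lower bound, and take $g=0$. By length consistency and (14), for almost every $x\in S_{0,1/4}$ the events $\{\tau_{n_j}(x)>0\}$ occur only finitely often, $P_0$-almost surely. Put
$$r_j=c\,2^{-d/(d+2)}\rho(n_j,\ln j),\qquad\phi_j(z)=(r_j-2L\|z-x\|)^+ .$$
For large $j$ the function $-\phi_j$ is admissible, and $n_j\|\phi_j\|_2^2/(2\sigma^2)=c^{d+2}\ln j$. Lemma 4 and (13) give $\mathbb E\,U_{n_j}(x)\ge(1-o(1))r_j$ under $P_{-\phi_j}$, along a subsequence. Let $c\uparrow1$ through a countable set.

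*Proof of (ii), coverage.* Put $R(x)=\sup_I|\bar\nu_x(I)-\nu_x(I)|/h$. The bias of $\bar\nu_x$ is at most $2LM_k^{1/d}$. Together with Lemma 1, this gives $\mathbb ER(x)^2=O(1)$, uniformly over $\mathcal P_d$ and $x$. Define
$$J_{i,l}=\sum_{B:\ l_i=l\text{ on }B}\Big(\int_B(\beta-\nu_x(I_i))\,\mu(dx)\Big)^+,\qquad\Gamma_j=\sum_{i\le m}\sum_{l\le j}|\hat J_{i,l}-J_{i,l}| .$$
There are at most $(j+1)^m=e^{o(j)}$ sets $B$. Since $d\ge1$,
$$\mathbb E\,\Gamma_j\le m(j+1)^mN^{-1/2}=O(hj^{-6}).\tag{18}$$

The estimate is constant on each $B$. Suppose that it equals $I_i$ there. If $l_i=0$, then $U_n(x)\le hR(x)$. If $l_i\ge1$, then $\bar\nu_x(I_i)<\beta$, so $U_n(x)\le\beta-\nu_x(I_i)+hR(x)$. Integrating and using the acceptance rule, we obtain
$$\int U_n\,d\mu\le h\int R\,d\mu+\sum_{i,l\ge1}\frac{2h}{(il)^2}+\Gamma_j .$$
The expectation of the right-hand side is $O(h)$.

*Proof of (ii), length.* Fix $i$. Following [7], we compare the nearest neighbor estimate with one based on balls of fixed $\mu$-measure. Let $K_r(x)$ be the indicator of $\{\mu(S_{x,\|x-X_r\|})\le k/N\}$, and put
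$$\Phi(x)=\frac1{kh}\Big|\sum_{r\le N}K_r(x)\big(\mathbb I_{Y_r\in I_i}-\nu_x(I_i)\big)\Big|+\frac1{kh}\Big|\sum_{r\le N}K_r(x)-k\Big| .$$
The set $\{r:K_r(x)=1\}$ and the set of the $k$ nearest neighbors are nested. Hence $|\bar\nu_x(I_i)-\nu_x(I_i)|\le h\Phi(x)$. Bernstein's inequality and (4) give $\mathbb E\,\Phi(x)^5=O(1)$, uniformly in $x$.

Replacing one observation changes $\Psi_j=\int\min\{\Phi,j\}^5d\mu$ by at most $20c_dj^4/(Nh)$, by the last of the quoted facts. The Efron–Stein inequality gives $\operatorname{Var}\Psi_j=O(j^8h^d)$, which is summable. So there is a constant $C$ such that, almost surely for large $j$,
$$\mu\{x:\Phi(x)>l-1\}\le Cl^{-5},\qquad1\le l\le j .$$
By (18), almost surely for large $j$ we also have $\Gamma_j\le hj^{-3}$, which is at most $h/(il)^2$ for all $l\le j$.

Let $O_j$ be the set of $x$ with $\nu_x(I_i)\ge\beta$ at which $I_i$ is not accepted at stage $j$. For $x\in O_j$ we have $l_i(x)\ge1$ and $\Phi(x)>l_i(x)-1$. Thus, almost surely for large $j$,
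$$\mu(O_j)\le Cj^{-5}+C\sum_{1\le l<j}l^{-5}\,\mathbb I\{J_{i,l}\ge h_j/(il)^2\}.\tag{19}$$

Put $y_j(x)=(\beta-\nu_x(I_i))^+/h_j$. If $l_i(x)=l<j$ and $y_j(x)>2l$, then $R(x)\ge y_j(x)/2$. By Markov's inequality,
$$\frac{\mathbb EJ_{i,l}}{h_j}\le\int\Big(y_j\,\mathbb I_{y_j\le2l}+\frac{O(1)}{y_j}\,\mathbb I_{y_j>2l}\Big)d\mu .$$
For each $x$, the sequence $y_j(x)$ is zero or increases geometrically. Hence the sum of these bounds over $j$ is $O(l)$. The right-hand side of (19), summed over $j$, therefore has expectation $O\big(1+\sum_l l^{-5}(il)^2l\big)<\infty$.

It follows that $\sum_j\mu(O_j)<\infty$ almost surely. By the Borel–Cantelli lemma and Fubini's theorem, for $\mu$-almost every $x$, almost surely, each $I_i$ with $\nu_x(I_i)\ge\beta$ is eventually accepted. Such intervals have lengths arbitrarily close to $\Delta^*(x)$, so $V_n(x)\to0$.

*Proof of (iii).* Suppose the contrary. Then there are sample sizes $k_1<k_2<\cdots$, with $k_1$ as large as we wish, at which the worst-case averaged undercoverage is at most $4^{-i}k_i^{-1/(d+2)}$.

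Fix $\lambda$ and $\pi$ with $\pi\{0\}>0$, and put $h_i=c_0k_i^{-1/(d+2)}$ for a small $c_0>0$. At level $i$, choose disjoint balls of radius $h_i$ in $S_{0,1/3}$ whose total $\mu$-measure is bounded away from zero. To each such ball $B$, with center $x_B$, attach the function
$$\phi_B(z)=2L(h_i-\|z-x_B\|)^+$$
and an independent Bernoulli variable $\zeta_B$ with mean $2^{-i-1}$. The random function $g=-\sup_B\zeta_B\phi_B$, with the supremum taken over all levels, is admissible and bounded by $\lambda$. By Lemma 3, if $c_0$ is small, switching one $\zeta_B$ of level $i$ changes the distribution of $\mathcal D_{k_i}$ by at most $1/8$ in total variation.

Let $\|x-x_B\|\le h_i/2$ for a ball $B$ of level $i$. Let $O$ be the event that $\zeta_{B'}=0$ for all other balls $B'$ containing $x$. It is independent of $\zeta_B$ and has probability at least $1/2$. Put
$$p=\mathbb P\{O,\ \tau_{k_i}(x)\le0\mid\zeta_B=1\}.$$
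Averaging over $g$, inequalities (13) and (14) give
$$\mathbb E\,U_{k_i}(x)\ge2^{-i-1}Lh_i\,p,\qquad\mathbb P\{V_{k_i}(x)\ge\pi\{0\}\}\ge\tfrac12\big(\tfrac12-\tfrac18-p\big).$$
Consequently
$$\frac{2^{i+1}}{Lh_i}\,\mathbb E\,U_{k_i}(x)+2\,\mathbb P\{V_{k_i}(x)\ge\pi\{0\}\}\ge\frac38$$
on a set of $x$ whose $\mu$-measure is bounded away from zero. But the integral of the first term is $O(2^{-i})$, and that of the second tends to zero by length consistency and dominated convergence. This is a contradiction. $\square$
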